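# Monotone Routing in Multi-Skill Call Centers: When Can a Staffing Frontier Be Trusted?

Claude

*Autonomous unpublished manuscript*

A routing rule is *monotone* if raising an arrival rate never lowers the abandonment fraction of any class. The staffing-frontier method of Gurvich, Luedtke and Tezcan requires this property and assumes it of the Fixed-Waiting-Ratio (FWR) rule. We ask when it holds, for Poisson arrivals and exponential service and patience times. Suppose first that service rates depend only on the agent pool. We prove that FWR with equal ratios, which is first-come-first-served with longest-idle-agent assignment, is monotone on every network, and that an added agent hurts no class. The proof uses a correlation inequality. In contrast, for any two unequal ratios, however close, there is a network on which both properties fail. Choosing idle agents from a ranked list restores them for all ratios. When service rates depend on the class, there are single-pool centers of every size in which no non-idling rule is monotone and the frontier test accepts an infeasible staffing level.

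## 1 Introduction

A call center must be staffed before its arrival rates are known. Gurvich, Luedtke and Tezcan [10] propose to meet all abandonment targets with probability at least $1-\delta$ with respect to the forecast. They check this requirement on a *staffing frontier*, a finite set of arrival-rate vectors that dominates most of the forecast distribution. A staffing vector that works on the frontier is declared to work everywhere below it.

That inference requires that less demand never cause more abandonment. The authors build this property into their definition of an admissible rule. They list FWR, the rule used in their simulations, as admissible, but give no proof. We ask whether it is, and whether a rule that keeps its agents working can always be chosen to be monotone.

Under FWR, an agent who becomes free takes the compatible call with the largest value of waiting time divided by a class-specific ratio. An arriving call goes to the compatible agent who has been idle longest. Our answer has three parts.

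(a) With pool-dependent service rates and equal ratios, FWR is monotone on every network. The offered waiting time of every class increases stochastically with every arrival rate, and decreases with every staffing level and service rate (Theorem 5.2).

(b) Equality of the ratios cannot be relaxed. For every $b>1$ there is a network with pool-dependent rates, and with two ratios whose quotient is $b$, in which more demand helps a class and more agents hurt it (Theorem 6.1). A small change to the rule removes the problem (Proposition 6.3).

(c) With class-dependent rates, there are single-pool centers in which every non-idling rule meets the targets at one demand vector and misses them at a smaller one (Theorem 7.1).

Thus FWR is monotone on all pool-dependent networks exactly when it gives no class preference over another.

Two small examples in §2 show what can go wrong. We review earlier work in §3 and give the model in §4. The three parts of the answer occupy §§5–7, and §8 applies them to the frontier test. Open questions are in §9. The proofs are collected in the e-companion.

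## 2 Two ways in which an extra call can help

First, an extra call can reorder the idle agents. Suppose agent 1 serves only class A, while agent 2 serves classes A and B. Both are idle, and agent 2 has been idle longer. An A-call now takes agent 2, so a B-call that follows must wait. Had an extra B-call come and gone beforehand, agent 2 would have moved to the back of the line. The A-call would have taken agent 1, and the later B-call would have been answered at once. This can happen even when all service rates are equal.

Second, a short call can keep out a long one. Consider one agent and two classes that leave immediately if the agent is busy, with offered loads $\rho_i=\lambda_i/\mu_i$. A rare third caller with patience rate $\theta_3$ abandons with probability

$$\frac{1}{1+\rho_1+\rho_2}\left(\frac{\rho_1\theta_3}{\theta_3+\mu_1}+\frac{\rho_2\theta_3}{\theta_3+\mu_2}\right).$$

Take $\mu_1=\theta_3=\rho_1=1$ and $\mu_2=9$. The probability falls from $0.2$ to $0.175$ as $\rho_2$ rises from 1 to 2.

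The second effect underlies (c). The first is more delicate: by (a) it never prevails in steady state under first-come-first-served, and by (b) the slightest priority can make it prevail.

## 3 Related Literature

The frontier method and the monotonicity requirement come from [10]. FWR is due to Gurvich and Whitt [11], and its scheduling part is the delay-dependent priority discipline of Kleinrock [14].

With equal ratios FWR is known as FCFS-ALIS (first come first served, assign longest idle server). Its product-form stationary law was found by Adan and Weiss [4, 5]. We use the state description of [3], in the version with abandonment given by Gardner and Righter [9]. See [6] for a related matching model and [7] for a recent unified treatment. This is the work closest to §5, and we claim no credit for the product form. What we add is a continuous representation of it that satisfies the lattice condition of Fortuin, Kasteleyn and Ginibre (FKG) [8], and the resulting class-by-class comparisons on an arbitrary network. We know of no earlier proof of these comparisons.

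Monotonicity in multi-class loss systems is studied by Nain [16] and by Ross and Yao [17], who also use likelihood-ratio comparisons. Coupling bounds for overflow systems appear in [12], and pathwise monotonicity of FCFS matching appears in [1]. Proposition 6.3 is a routine coupling of this kind. The effect of the mix of long and short calls is analyzed, under FCFS, by Adan, Hathaway and Kulkarni [2]. Theorem 7.1 turns that familiar effect into an obstruction for all non-idling rules at once. We know of no precedent for Theorem 6.1.

## 4 Network model and problem formulation

We use the model of [10]. Class-$i$ calls arrive in a Poisson stream of rate $\lambda_i>0$ and have exponential patience with rate $\theta_i>0$. Pool $j$ has $N_j$ agents and a nonempty set of skills. It serves a compatible class $i$ at exponential rate $\mu_{ij}>0$. Service is not preempted, and each class is served in order of arrival. The rates are *pool-dependent* if $\mu_{ij}=\mu_j$.

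We write $S(i)$ for the set of individual agents who can serve class $i$, and $I(s)$ for the skills of agent $s$. With pool-dependent rates, $\mu_s$ is that agent's rate. A rule is *non-idling* if no call waits while a compatible agent is idle. All rules are non-anticipative. The long-run abandonment fraction of class $i$ is $a_i(\lambda,N)$, defined as an upper limit when necessary, and its target is $\alpha_i\in(0,1)$.

**The FWR rule:** The *ratio* of class $i$ is $w_i=\alpha_i/\theta_i$. A class-$i$ call that has waited $x$ has priority $x/w_i$. An agent who completes a service takes the compatible call of highest priority. An arrival takes the longest-idle compatible agent, if there is one.

Under any rule, the number of calls present is dominated by an $M/M/\infty$ queue. Under FWR, the order of the idle agents at successive emptying times is a finite irreducible Markov chain. The system is therefore regenerative and has a steady state. The *offered wait* $V_k$ is the waiting time of an infinitely patient class-$k$ call inserted into the stationary system. Since Poisson arrivals see time averages,

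$$a_k(\lambda,N)=\mathbb E\big[1-e^{-\theta_kV_k}\big].\tag{1}$$

**Definition 4.1 (monotone rules)** *A rule is monotone in demand if $\lambda\le\lambda'$ implies $a_i(\lambda,N)\le a_i(\lambda',N)$ for all $i$ and $N$. It is monotone in staffing if $N\ge N'$ implies $a_i(\lambda,N)\le a_i(\lambda,N')$ for all $i$ and $\lambda$.*

The first property is the one required in [10, Definition 4.1]. The second is used in [10, Remark 7.2], where solutions for separate frontier points are combined by taking their maximum.

## 5 When the ratios are equal

In this section the rates are pool-dependent and all $w_i$ are equal. Give each class a coordinate $h_i\ge0$ and each agent a coordinate $t_s\ge0$. These are auxiliary variables, but it helps to think of $h_i$ as a head-of-line wait and of $t_s$ as an idle time. Put

$$u_s=\max_{i\in I(s)}h_i,\qquad v_i=\max_{s\in S(i)}t_s,$$

where an empty maximum is zero. Let $\phi_i(0)=1$ and

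$$\phi_i(h)=\lambda_i\exp\big\{-\theta_ih+\lambda_i(1-e^{-\theta_ih})/\theta_i\big\},\qquad h>0.$$

On each coordinate take Lebesgue measure plus a unit atom at zero. With respect to the product of these measures, define

$$p(h,t)\ \propto\ \prod_i\phi_i(h_i)e^{-\lambda_iv_i}\ \prod_s\mu_s^{1\{t_s>0\}}e^{-\mu_su_s}\ \prod_i\prod_{s\in S(i)}1\{h_it_s=0\}.\tag{2}$$

**Proposition 5.1** *Under FWR with pool-dependent rates and equal ratios, (2) defines a probability density, and for every class $k$ and $x\ge0$,*

$$\mathbb P(V_k>x)=\mathbb E_p\Big[1\{v_k=0\}\exp\Big\{-\sum_{s\in S(k)}\mu_s(x-u_s)^+\Big\}\Big].\tag{3}$$

**Theorem 5.2** *Consider FWR with pool-dependent rates and equal ratios, on any network. For every class $k$, the offered wait $V_k$ is stochastically nondecreasing in each $\lambda_i$ and stochastically nonincreasing in each $N_j$ and each $\mu_j$. In particular, the rule is monotone in demand and in staffing.*

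Call a point more congested if its $h$ is larger and its $t$ is smaller. Because a maximum is a submodular function, $p$ satisfies the FKG condition for this order. Raising an arrival rate, or removing an agent, multiplies $p$ by an increasing function. The integrand of (3) is also increasing, and the FKG inequality gives the result.

## 6 When the ratios differ

### 6.1 Any preference can destroy monotonicity

**Theorem 6.1** *For every $b>1$ there is a network with seven classes, five pools and pool-dependent rates, in which the ratios take two values with quotient $b$, and on which FWR is monotone neither in demand nor in staffing.*

The construction exploits a resonance. Longest-idle assignment makes agents take calls in rotation, so a particular agent $y$ is used at nearly regular intervals. More demand makes $y$ more likely to be busy at any one time. It also shortens the rotation, which can make $y$ much less likely to be busy at both ends of an interval of fixed length.

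With unequal ratios a waiting call can be overtaken by later arrivals. We arrange that this happens at two prescribed times, and only if $y$ is busy then. The fate of the call then records the two-time probability.

**Remark 6.2** The same calculation shows why Theorem 5.2 calls for a steady-state argument. Even in a single-class network, there can be no coupling of two stationary FCFS-ALIS systems in which every agent who is busy at the lower demand is always busy at the higher demand. An instance is given after the proof of Theorem 6.1.

### 6.2 A repair

Define *ranked FWR* as follows. Agents choose calls as in FWR. Each arriving call independently draws a ranking of the pools from a fixed distribution, which may depend on its class and may be deterministic. It takes the lowest-numbered idle agent in the first compatible pool that has one.

**Proposition 6.3** *With pool-dependent rates, ranked FWR is monotone in demand and in staffing, on every network and for all ratios.*

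So, with pool-dependent rates, neither unequal ratios nor longest-idle assignment destroys monotonicity alone. The failure needs both.

## 7 When service rates depend on the class

**Theorem 7.1** *Consider one pool of $N\ge1$ agents serving three classes at rates $\mu_1,\mu_2,\mu_3$.*

*(i) For any $N$, $\mu_3$, $\theta_3$ and $\mu_1<\mu_2$, there are patience rates $\theta_1,\theta_2$, targets, and vectors $\lambda\le\lambda'$ such that every non-idling rule meets all targets at $\lambda'$ and misses the class-3 target at $\lambda$.*

*(ii) For any $\alpha\in(0,1)$ and $\kappa>1$, one can choose $N$ and the rates so that, in addition, $\alpha_1=\alpha_2=\alpha\ge\alpha_3$ and $a_3(\lambda,N)>\kappa\alpha_3$.*

The rules here may be randomized, may use the whole history and may know the arrival rates. The proof makes classes 1 and 2 very impatient and class 3 rare. A non-idling rule then almost never has a choice, and the second effect of §2 takes over.

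## 8 Back to the staffing frontier

Let $\Lambda$ be the random vector of positive arrival rates. A *$\delta$-feasible frontier* is a finite set $\mathcal F$ of mutually incomparable vectors, at least one of which dominates $\Lambda$ with probability $1-\delta$ or more. We say that $N$ *passes* $\mathcal F$ if it meets all targets at each point of $\mathcal F$. The *chance constraint* requires that all targets be met at $\Lambda$ with probability at least $1-\delta$.

**Corollary 8.1** *Let the rates be pool-dependent, and use either FWR with equal ratios or ranked FWR.*

*(i) If $N$ passes a $\delta$-feasible frontier, then every $N'\ge N$ satisfies the chance constraint.*

*(ii) If $\Lambda$ has a density and $N$ meets the targets with probability greater than $1-\delta$, then $N$ passes some $\delta$-feasible frontier.*

**Corollary 8.2** *For the centers of Theorem 7.1 and any $\delta<1/3$, there are a forecast and a $\delta$-feasible frontier with the following property. Under every non-idling rule, $N$ passes the frontier, yet the targets are met with probability only $2\delta<1-\delta$.*

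Example 7.1 of [10] has common service rates, patience rates and targets. Corollary 8.1 therefore supplies the missing justification for its frontier test. Example 7.2 of [10] has class-dependent rates and unequal ratios, so it is not covered. We do not claim that the staffing vector reported there is infeasible.

## 9 Discussion

The frontier test is sound for the two families of rules in Corollary 8.1. Outside them, monotonicity has to be checked for the network at hand.

**Size of the failure** In Theorem 7.1 a target can be missed by an arbitrary factor. Theorem 6.1 is only qualitative. Its parameters are extreme, the change in abandonment is tiny, and it does not exhibit a failed frontier test. We do not know whether FWR with pool-dependent rates is always approximately monotone.

**Particular networks** Theorem 6.1 uses one specially built network. It leaves open whether FWR with unequal ratios is monotone on small designs such as the M model with a common service rate.

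**Idling rules** Theorem 7.1 does not exclude monotone rules that idle, such as dedicating each agent to one class. It shows that, with class-dependent rates, the admissible family of [10] may contain only rules that sometimes keep a caller waiting beside a free agent.

---

# e-companion

## EC1 Proofs

With pool-dependent rates we give each agent $s$ an independent Poisson process of *ticks* with rate $\mu_s$. A busy agent completes service at a tick, and an idle agent ignores it. A call is *live* from its arrival until its patience expires, whether or not it has been served. Every waiting call is live.

**Proof of Proposition 5.1:**

*Step 1: the product form.* We include a verification of this known formula [3, 9]. Let $c=(c_1,\dots,c_n)$ list the classes of the waiting calls and $\sigma=(\sigma_1,\dots,\sigma_r)$ the idle agents, oldest first. A pair $(c,\sigma)$ is a state if no listed call is compatible with a listed agent. Write $S(c)=\bigcup_mS(c_m)$ and $I(\sigma)=\bigcup_lI(\sigma_l)$, and set

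$$D(c)=\sum_{s\in S(c)}\mu_s+\sum_m\theta_{c_m},\qquad L(\sigma)=\sum_{i\in I(\sigma)}\lambda_i.$$

We claim that the stationary law is proportional to

$$\omega(c,\sigma)=\prod_{m=1}^n\frac{\lambda_{c_m}}{D(c_1,\dots,c_m)}\ \prod_{l=1}^r\frac{\mu_{\sigma_l}}{L(\sigma_1,\dots,\sigma_l)}.$$

Fix $i\notin I(\sigma)$. Put $D_m=D(c_1,\dots,c_m)$ and $D_m'=D(c_1,\dots,c_m,i)$, with $D_0=0$. A class-$i$ call inserted after position $m$ leaves the queue at rate $D_m'-D_m$. The flow into $(c,\sigma)$ from such departures is

$$\omega(c,\sigma)\,\lambda_i\sum_{m=0}^n\Big(1-\frac{D_m}{D'_m}\Big)\prod_{l=m+1}^n\frac{D_l}{D'_l}=\omega(c,\sigma)\,\lambda_i,$$

since the sum telescopes. In the same way, for each agent $s$ outside $\sigma$ and $S(c)$, the flow from arrivals that take $s$ is $\omega(c,\sigma)\mu_s$. The arrival of $c_n$ contributes $\omega(c,\sigma)D(c)$, and the idling of $\sigma_r$ contributes $\omega(c,\sigma)L(\sigma)$. The total inflow is thus $\omega(c,\sigma)$ times

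$$\sum_i\lambda_i+\sum_{s\notin\sigma}\mu_s+\sum_m\theta_{c_m},$$

which is the rate out of the state. The weights are summable because $D_m\ge m\min_i\theta_i$. The chain is irreducible and non-explosive, so the claim follows.

*Step 2: continuous marks.* Summation by parts gives

$$\frac1{D_1\cdots D_n}=\int_{x_1>\dots>x_n>0}\exp\Big\{-\sum_m(D_m-D_{m-1})x_m\Big\}\,dx.$$

Regard $x_m$ as a mark on the $m$th call. Let $h_i$ be the largest mark of class $i$, or zero if there is none. The sum in the exponent is then $\sum_m\theta_{c_m}x_m+\sum_s\mu_su_s$. Treat the idle agents in the same way, with marks $t_s>0$, and put $t_s=0$ for busy agents.

The marks determine the two orders. Hence $\omega$ is the marginal of a measure on *marked states*, each consisting of a vector $t$ and a finite set of marks for every class. Subject to $h_it_s=0$ for $s\in S(i)$, its density is

$$\prod_m\lambda_{c_m}e^{-\theta_{c_m}x_m}\prod_{s:\,t_s>0}\mu_s\ \exp\Big\{-\sum_s\mu_su_s-\sum_i\lambda_iv_i\Big\}.\tag{EC1}$$

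Integrating out the class-$i$ marks below $h_i$ produces the factor $\exp\{\lambda_i\int_0^{h_i}e^{-\theta_ix}dx\}$. This yields (2) and shows that it is integrable.

*Step 3: the offered wait.* Let $G_k(x)$ be the right side of (3), and let $Q_k$ be the class-$k$ queue length. A marked state with a distinguished class-$k$ mark $x$ arises uniquely by adding $x$ to a marked state with $v_k=0$. The addition multiplies (EC1) by

$$\lambda_ke^{-\theta_kx}\exp\Big\{-\sum_{s\in S(k)}\mu_s(x-u_s)^+\Big\}.$$

Therefore

$$a_k=\frac{\theta_k\,\mathbb E Q_k}{\lambda_k}=\int_0^\infty\theta_ke^{-\theta_kx}G_k(x)\,dx.\tag{EC2}$$

Now add a class with agents $S(k)$, arrival rate $\epsilon$ and any patience rate $\vartheta>0$, still under FCFS-ALIS. Apply (1) and (EC2) to it and let $\epsilon\downarrow0$.

Its queue is nonempty with probability at most $\epsilon/\vartheta$. On the other states, the weights (EC1) increase to those of the original system. The marked stationary laws thus converge in total variation. Moreover, given the state found by an arrival, the law of its offered wait does not depend on $\epsilon$, since later calls do not affect it. Hence

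$$\int_0^\infty\vartheta e^{-\vartheta x}\,\mathbb P(V_k>x)\,dx=\int_0^\infty\vartheta e^{-\vartheta x}G_k(x)\,dx\qquad\text{for all }\vartheta>0.$$

Uniqueness of Laplace transforms and right-continuity give (3). ∎

**Proof of Theorem 5.2:** We use the FKG inequality [8] in the form given in [13]. Let $p$ be a probability density with respect to a product of $\sigma$-finite measures on a finite product of real intervals, and suppose that

$$p(x\vee x')\,p(x\wedge x')\ge p(x)\,p(x')\quad\text{for all }x,x'.\tag{EC3}$$

Then $\mathbb E_p[fg]\ge\mathbb E_p[f]\,\mathbb E_p[g]$ for bounded increasing $f$ and $g$. By truncation, $f$ may instead be nonnegative, increasing and integrable.

Use the coordinates $(h,-t)$. It suffices to check (EC3) for each factor of (2). A function of one coordinate satisfies it with equality. Next,

$$u_s(h\vee h')=u_s(h)\vee u_s(h'),\qquad u_s(h\wedge h')\le u_s(h)\wedge u_s(h').$$

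So $e^{-\mu_su_s}$ satisfies (EC3). The same holds for $e^{-\lambda_iv_i}$, because reversing all the $t$ coordinates only exchanges join and meet. Finally, $h_it_s=h_i't_s'=0$ implies

$$(h_i\vee h_i')(t_s\wedge t_s')=(h_i\wedge h_i')(t_s\vee t_s')=0,$$

which handles the indicators.

Let $g$ be the integrand of (3). It is bounded and increasing. Raising $\lambda_i$ to $\lambda_i'$ multiplies the unnormalized density by

$$f=(\lambda_i'/\lambda_i)^{1\{h_i>0\}}\exp\Big\{(\lambda_i'-\lambda_i)\Big[\frac{1-e^{-\theta_ih_i}}{\theta_i}-v_i\Big]\Big\},$$

which is increasing. The new value of $\mathbb P(V_k>x)$ is $\mathbb E_p[fg]/\mathbb E_p[f]\ge\mathbb E_p[g]$.

Lowering the rate of one agent $s$ to $\mu_s'\in[0,\mu_s)$ multiplies the density by

$$f=(\mu_s'/\mu_s)^{1\{t_s>0\}}\,e^{(\mu_s-\mu'_s)u_s},\qquad\text{with }0^0=1.$$

This function is increasing. When $\mu_s'=0$ it forces $t_s=0$, and (2) and (3) become the formulas for the system without agent $s$. Thus $f$ is integrable in every case, by Proposition 5.1. The change also increases $g$ pointwise, so $\mathbb P(V_k>x)$ again does not decrease.

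Changing one class or agent at a time proves the assertions about $V_k$. Those about $a_k$ follow from (1). ∎

**Proof of Theorem 6.1:** Put

$$\gamma=1-1/b,\qquad H_1=1,\qquad H_2=102/\gamma,\qquad H_3=H_2+1,$$

so that $\gamma H_2-H_1=101$. Define

$$A(\eta)=\sum_{k\ge1}\eta^k\int\prod_{l=1}^ke^{\xi_l-\zeta_l}\,d\xi\,d\zeta,$$

where the integral is over $0<\zeta_1<\dots<\zeta_k$ and $0<\xi_1<\dots<\xi_k$, with $\xi_l<\gamma\zeta_l$ for all $l$. The first coefficient is $b-1$, and

$$\int_0^\infty\!\!\int_{-\infty}^{\gamma\zeta}e^{\xi-\zeta}\,d\xi\,d\zeta=b.\tag{EC4}$$

Hence $(b-1)\eta\le A(\eta)\le e^{b\eta}-1$ for $\eta\ge0$. Since $b>1$, we can choose $\eta_1,\eta_2>0$ with

$$A(\eta_m)=e^{H_m/b},\qquad m=1,2.\tag{EC5}$$

The network has parameters $n\ge2$, $\lambda_o$, $R$ and $M$. There are four single-agent pools $y,z_1,z_2,z_3$ and a pool $P$ of $n-1$ agents. Agent $y$ has rate 1. Agent $z_3$ and the agents of $P$ have rate $M$. For $m=1,2$, agent $z_m$ has rate

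$$\nu_m=\eta_mR^3e^{RH_m/b}.$$

The classes are as follows.

| Class | Served by | Arrival rate | Patience rate | Priority at age $x$ |
|---|---|---|---|---|
| $o$ | $y,\ P$ | $\lambda_o$ | $1$ | $x$ |
| $c_m$, $m=1,2$ | $y,\ z_m$ | $1/R$ | $R$ | $bx$ |
| $d$ | $z_1,z_2,z_3$ | $1/M$ | $1$ | $x$ |
| $f_m$, $m=1,2,3$ | $z_m$ | $e^{MH_m}$ | $M$ | $x$ |

Up to a common factor, these are the FWR priorities for the targets $\alpha_i=w\theta_i/b$ for $c_1,c_2$ and $\alpha_i=w\theta_i$ otherwise, with $w$ small. The role of $f_m$ is to make $z_m$ unavailable to calls of priority below $H_m$. We will let $M$, then $R$, then $n$ tend to infinity.

*The reduced system.* Its state consists of a counter $K\in\{0,\dots,n\}$ and the waiting $c$-calls. Here $K=0$ means that $y$ is busy. Otherwise $K$ is the position of $y$ in the line of idle agents it shares with $P$. The rules are:

- An $o$-arrival changes $K$ to $(K-1)^+$.
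- A $c$-arrival waits if $K=0$. Otherwise it is served, and $K$ becomes 0.
- A tick of $y$ with $K=0$ takes the oldest waiting $c$-call. If there is none, $K$ becomes $n$.
- A tick of $z_m$, $m=1,2$, takes the oldest waiting $c_m$-call if its age exceeds $H_m/b$.
- A waiting call leaves when its patience expires.

Call an interval $[l,l+1]$, $l\in\mathbb Z$, a *reset* if it contains at least $n$ arrivals of class $o$ and no tick of $y$, and no $c$-call is live during it. At the end of a reset, $K=0$ and nobody waits, whatever the earlier state. By ergodicity resets occur arbitrarily far in the past. They therefore define a stationary reduced system as a function of the inputs.

Let $\mathcal E$ be the event that, for $m=1,2$, every tick of $z_m$ at a time $t\in[H_m,H_3]$ takes a call that arrived before $\gamma t$. Such a call is exactly one whose priority at time $t$ exceeds $t$.

*Step 1: the limit $M\to\infty$.* Insert a tagged $d$-call at time 0 into the stationary network. Let $p_M$ be the probability that $z_3$ serves it. We claim that

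$$p_M\to e^{-H_3}\,\mathbb P(\mathcal E).\tag{EC6}$$

Fix an integer $T\ge1$ and $\epsilon\in(0,1/2)$, and let $W=[-T,H_3+1]$. The following events have probability tending to one.

(i) No other $d$-call is live during $W$, and $z_3$ ticks in $(H_3+\epsilon,H_3+2\epsilon)$.

(ii) All of $P$ is idle at time $-T$. Every agent of $P$ ticks between any two successive points in $W$ of the merged stream of $o$-arrivals and $y$-ticks.

(iii) Throughout $W$, each queue $f_m$ is nonempty and its oldest call has age within $\epsilon$ of $H_m$.

Statement (i) is immediate. For (ii), note that the mean number of busy agents in $P$ is at most $\lambda_o/M$.

For the upper bound in (iii), the expected number of $f_m$-calls that are live with age at least $H_m+\epsilon$ at some time in $W$ is $O(e^{-M\epsilon})$. For the lower bound, cover $[-T-H_3,H_3+1]$ by cells of length $\epsilon/4$. Each cell receives a Poisson number of $f_m$-calls with patience above $H_m-\epsilon/2$, with mean $(\epsilon/4)e^{M\epsilon/2}$. Agent $z_m$ starts only $O(M)$ services over all the cells. So, with probability tending to one, each cell has such a call that is still unserved at time $H_3+1$. For $t\in W$, the interval $(t-H_m+\epsilon/2,\ t-H_m+\epsilon)$ contains a cell. The corresponding call is waiting at time $t$, with age above $H_m-\epsilon$.

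On (ii), no $o$-call waits during $W$, and the position of $y$ responds to $o$-arrivals and $y$-ticks as $K$ does. On (iii), the agents $z_m$ are never idle during $W$.

The laws of the $c$-calls and of the ticks of $z_1,z_2$ do not depend on $M$. We may therefore discard the following events, whose probability vanishes with $\epsilon$ uniformly in $M$:

- At a tick of $z_m$ in $W$, $m=1,2$, the tagged call or a live $c_m$-call has priority within $\epsilon$ of $H_m$.
- A tick of $z_1$ or $z_2$, or the expiry of the tagged call's patience, falls within $2\epsilon$ of time $H_3$.

Suppose also that $[-T,0]$ contains a reset. From then until the tagged call leaves the queue, $K$ and the $c$-calls follow the stationary reduced system. A tick of $z_m$ at time $t$, $m=1,2$, takes the tagged call exactly when $t>H_m$ and no waiting $c_m$-call has priority above $t$. Agent $z_3$ cannot take it before $H_3-\epsilon$. If it is still waiting then, $z_3$ takes it by $H_3+2\epsilon$.

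So $z_3$ serves the tagged call exactly when $\mathcal E$ occurs and the call's independent patience exceeds $H_3$. Letting $M\to\infty$, then $\epsilon\to0$, then $T\to\infty$ proves (EC6).

Write $\lambda_f=e^{MH_3}$, and let $\iota$ be the stationary probability that $z_3$ is idle. Every $f_3$-arrival that finds $z_3$ idle starts a service, so $\iota\le M/\lambda_f$. Counting the services of $z_3$ gives

$$\lambda_f(1-a_{f_3})+p_M/M=M(1-\iota).$$

It follows that

$$M\big(\lambda_fa_{f_3}-\lambda_f+M\big)=p_M+M^2\iota\ \longrightarrow\ e^{-H_3}\,\mathbb P(\mathcal E).\tag{EC7}$$

*Step 2: the limit $R\to\infty$.* Let $X(t)=1\{K(t)=0\}$ in the reduced system with all $c$-calls deleted. This stationary process alternates between exponential on-periods of mean 1 and Erlang off-periods with $n$ phases and mean $\tau=n/\lambda_o$. Put

$$\beta=\mathbb P\big(X(101)=1\mid X(0)=1\big),\qquad C_R=\exp\Big\{\sum_{m=1}^2\nu_m(H_3-H_m)\Big\}.$$

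We claim that

$$C_R\,\mathbb P(\mathcal E)\ \longrightarrow\ 1+\frac{2+\beta}{1+\tau}.\tag{EC8}$$

Condition on the ticks $t_{m1}<\dots<t_{mk_m}$ of $z_m$ in $[H_m,H_3]$. On $\mathcal E$ they take distinct calls. So $1_{\mathcal E}$ is a sum, over tuples of distinct calls, of the indicator that each tick takes its assigned call and that this call arrived early enough.

We apply the multivariate Mecke formula [15, Theorem 4.4]. It says that the expected sum over tuples of distinct points of a Poisson process is obtained by inserting the points into the process and integrating against their intensity. This gives

$$C_R\,\mathbb P(\mathcal E)=\sum_{k_1,k_2\ge0}\int q_R\prod_{m,l}\frac{\nu_m}{R}\,e^{-R(t_{ml}-r_{ml})}\,dr_{ml}\,dt_{ml}.\tag{EC9}$$

The integral is over ordered ticks and over arrival times $r_{ml}<\gamma t_{ml}$. Each exponential is the probability that an inserted call is still live at its tick. The factor $q_R$ is the probability that each tick takes its assigned call, when the ticks in $[H_m,H_3]$ are as prescribed and the inserted calls do not abandon.

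Substitute $t_{ml}=H_m+\zeta_{ml}/R$ and $r_{ml}=\gamma H_m+\xi_{ml}/R$. Each factor becomes $\eta_me^{\xi_{ml}-\zeta_{ml}}\,d\xi_{ml}\,d\zeta_{ml}$, subject to $\xi_{ml}<\gamma\zeta_{ml}$. If $q_R$ is replaced by 1 and the upper limits on $\zeta$ are dropped, (EC4) shows that the total is $e^{b(\eta_1+\eta_2)}$. Dominated convergence therefore applies.

To find the limit of $q_R$, fix $\zeta$ and distinct nonzero $\xi$'s. For large $T$ and then large $R$, with probability close to one, $[-T,0]$ contains a reset and no original $c$-call is live in $[-T,H_3]$. Only the inserted calls then matter.

Suppose some $\xi_{ml}<0$. That call reaches age $H_m/b$ at time $H_m+\xi_{ml}/R$. Between then and $H_m$, agent $z_m$ has a Poisson number of ticks with mean $\nu_m|\xi_{ml}|/R\to\infty$. These remove the call too early, so $q_R\to0$.

Suppose all $\xi_{ml}>0$. Then no tick of $z_m$ before $H_m$ takes an inserted call. Calls are taken oldest first, so success requires $\xi_{m1}<\dots<\xi_{mk_m}$. Given this order, group $m$ succeeds exactly when $y$ serves none of its calls. That is, $y$ must be busy when the first one arrives and must not tick until the last one is taken. For large $R$ a successful first group is finished before the second arrives, and it leaves $K$ undisturbed. With $B_m=\{X=1\text{ throughout }[\gamma H_m,H_m]\}$, we obtain

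$$q_R\to\mathbb P\Big(\bigcap_{m:\,k_m\ge1}B_m\Big).$$

The limit of (EC9) is therefore

$$\mathbb E\big[(1+A(\eta_1)1_{B_1})(1+A(\eta_2)1_{B_2})\big].$$

By the Markov property of $K$,

$$\mathbb P(B_m)=\frac{e^{-H_m/b}}{1+\tau},\qquad \mathbb P(B_1\cap B_2)=\frac{\beta\,e^{-(H_1+H_2)/b}}{1+\tau}.$$

Together with (EC5), this proves (EC8).

*Step 3: the resonance.* Let $\Sigma_k$ be the sum of $k$ off-periods. Splitting according to the number of off-periods completed by time 101 gives

$$\beta=\sum_{k\ge0}\mathbb E\Big[1\{\Sigma_k\le101\}\,e^{-(101-\Sigma_k)}\frac{(101-\Sigma_k)^k}{k!}\Big].$$

Let $n\to\infty$ with $\tau\in\{94,100\}$ fixed. Then $\Sigma_1\to\tau$ in probability, and the terms with $k\ge2$ total at most $\mathbb P(\Sigma_2\le101)\to0$. Thus

$$\beta\to e^{-101}+(101-\tau)e^{-(101-\tau)}.$$

The limit of $(2+\beta)/(1+\tau)$ exceeds $0.0234$ for $\tau=100$. It is below $0.0212$ for $\tau=94$.

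For an integer $\ell$, consider the three settings

$$(n,\lambda_o)=(100\ell,\ \ell),\qquad(100\ell,\ 100\ell/94),\qquad(94\ell,\ \ell).$$

The first has $\tau=100$ and the others have $\tau=94$. All remaining parameters, and hence $C_R$ and $\lambda_f$, are common to the three.

Choose $\ell$ so large that the right side of (EC8) is strictly largest in the first setting. Then choose $R$ so that the same holds for $\mathbb P(\mathcal E)$. Finally, by (EC7), choose $M$ so that the same holds for $a_{f_3}$. Starting from the first setting, both raising $\lambda_o$ and removing agents from $P$ strictly reduce $a_{f_3}$. ∎

**The instance for Remark 6.2:** Keep only class $o$, agent $y$ and pool $P$. By (ii) and the resets, the probability that $y$ is busy at both times 0 and 101 tends to $\beta/(1+\tau)$ as $M\to\infty$. For large $\ell$ this exceeds $0.003$ in the first setting. It is below $0.0001$ in the second, which has more demand. A coupling with nested busy sets would give the opposite order. ∎

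**Proof of Proposition 6.3:** Let $\lambda\le\lambda'$ and $N\ge N'$. Run a primed system with $(\lambda',N')$ and an unprimed one with $(\lambda,N)$, both initially empty. Common agents have the same ticks. Each primed class-$i$ call is also sent to the unprimed system, independently with probability $\lambda_i/\lambda_i'$, with the same patience and ranking.

We show that two inclusions always hold. Every agent idle in the primed system is idle in the unprimed one, and every call waiting in the unprimed system is waiting in the primed one.

Patience expiries, arrivals to the primed system alone, and ticks of the extra unprimed agents preserve both inclusions. If a common arrival waits in the unprimed system, it finds no compatible idle agent in the primed system either. Suppose instead that it takes agent $s$ in the unprimed system. If $s$ is also idle in the primed system, then $s$ is its first choice there too, and is taken.

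It remains to consider a tick of a common agent $s$ who is busy in the primed system. If $s$ becomes idle there, no compatible call waits in either system, so $s$ is then idle in both. If $s$ takes a call that is not waiting in the unprimed system, the inclusions persist. If $s$ takes a call that is waiting in both, then $s$ was busy in both, by non-idling. That call also has the highest priority in the smaller queue, so $s$ takes it in both.

Hence every call that abandons in the unprimed system abandons in the primed one. The selection of common calls is independent of the primed system. By the strong law, the fraction of common class-$i$ calls that abandon there is $a_i(\lambda',N')$. Thus $a_i(\lambda,N)\le a_i(\lambda',N')$. ∎

**Proof of Theorem 7.1:** Fix $\rho_i=\lambda_i/\mu_i$ for $i=1,2$, and let $\rho=\rho_1+\rho_2$. Take $\theta_1=\theta_2=M\ge1$ and $\lambda_3=1/M$. Define

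$$e_N(\rho)=\sum_{k=0}^N\frac{\rho^k}{k!},\qquad B(\rho)=\frac{\rho^N/N!}{e_N(\rho)},$$

$$\bar a(\rho_1,\rho_2)=B(\rho)\,\mathbb E\Big[\frac{\theta_3}{\theta_3+(N-J)\mu_1+J\mu_2}\Big],\qquad J\sim\mathrm{Bin}(N,\rho_2/\rho).$$

We claim that, as $M\to\infty$ and uniformly over non-idling rules,

$$a_1,\ a_2\to B(\rho),\qquad a_3\to\bar a(\rho_1,\rho_2).\tag{EC10}$$

Cut time into cycles at the moments when the system empties. Given the past, the cycle length $T$ and the number of arrivals in the cycle are dominated by those of an $M/M/\infty$ queue that depends on neither $M$ nor the rule. In particular, their second moments are bounded.

By the martingale strong law, every limit point of the class-$i$ abandonment fraction lies almost surely between the infimum and the supremum, over non-idling rules, of the ratio of expected abandonments to expected arrivals in one cycle. That ratio is

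$$\frac{\int_0^\infty\mathbb E\big[1\{t<T\}\,\psi_i(t)\big]\,dt}{\int_0^\infty\mathbb P(t<T)\,dt},\tag{EC11}$$

where $\psi_i(t)$ is the probability, given the history, that a class-$i$ call arriving at $t$ will abandon.

Couple the cycle with a cycle of the $N$-agent Erlang loss system fed by classes 1 and 2. The calls in service agree until a class-3 call arrives, or a service ends while some call is waiting. The probability that this happens within the cycle tends to zero and does not depend on the rule. For fixed $t$, the probability that any call is waiting at time $t<T$ also tends to zero uniformly.

If an agent is idle, then $\psi_i(t)=0$. Suppose nobody waits and the calls in service are $j$ of class 2 and $N-j$ of class 1. Then $\psi_1(t)$ and $\psi_2(t)$ equal $1-O(1/M)$, and

$$\psi_3(t)=\frac{\theta_3}{\theta_3+(N-j)\mu_1+j\mu_2}+O(1/M).$$

Indeed, a class-3 call that outlasts the first completion must be taken then, unless a call of class 1 or 2 is waiting. That has probability at most $(\lambda_1+\lambda_2)/M$.

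The integrands in (EC11) have a common integrable bound. So (EC11) converges uniformly to the corresponding stationary average in the loss system. There, all agents are busy with probability $B(\rho)$, and the number of class-2 calls in service is then $\mathrm{Bin}(N,\rho_2/\rho)$. This proves (EC10).

For (i), let $\lambda$ and $\lambda'$ correspond to the loads $(r,r)$ and $(r,2r)$. As $r\to\infty$, both blocking probabilities tend to 1, while the binomial parameters stay at $1/2$ and $2/3$. Since $\mu_2>\mu_1$, we have $\bar a(r,r)>\bar a(r,2r)$ for large $r$. Choose $\alpha_3$ strictly between these values, choose $\alpha_1=\alpha_2\in(B(3r),1)$, and take $M$ large.

For (ii), choose $r$ with $e^{(1-\alpha)(r-1)}>\kappa$. Let $\rho_1=N/(1-\alpha/2)$, and compare $\rho_2=1$ with $\rho_2=r$. As $N\to\infty$,

$$\frac1{B(\rho_1+r)}=\sum_{k=0}^N\frac{N!}{(N-k)!\,(\rho_1+r)^k}\ \longrightarrow\ \sum_{k\ge0}(1-\alpha/2)^k=\frac2\alpha.$$

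Fix $N$ with $B(\rho_1+r)<\alpha$, and put $\mu_1=\theta_3=1$. As $\mu_2\to\infty$ with the loads fixed, only the term $J=0$ survives in $\bar a$. Since $(\log e_N)'=1-B$ and $B$ is increasing,

$$\frac{\bar a(\rho_1,1)}{\bar a(\rho_1,r)}\ \longrightarrow\ \frac{e_N(\rho_1+r)}{e_N(\rho_1+1)}\ \ge\ e^{(1-\alpha)(r-1)}>\kappa.$$

Fix a large $\mu_2$. Take $\alpha_3$ slightly above $\bar a(\rho_1,r)$, which is less than $\alpha$, and then take $M$ large. ∎

**Proof of Corollary 8.1:** Let $C$ be the set of positive vectors $\lambda$ at which $N$ meets all targets. By Theorem 5.2 or Proposition 6.3, $C$ is closed under decreasing coordinates, and it grows with $N$. This gives (i).

Within the open orthant, each line parallel to $(1,\dots,1)$ meets the boundary of $C$ at most once. The boundary is therefore Lebesgue-null. Every interior point of $C$ is dominated by a rational point of $C$. If $\Lambda$ has a density and $\mathbb P(\Lambda\in C)>1-\delta$, it follows that finitely many points of $C$ together dominate mass at least $1-\delta$. Discarding the dominated ones proves (ii). ∎

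**Proof of Corollary 8.2:** Let $\Lambda$ equal $\lambda'$ with probability $2\delta$ and $\lambda$ otherwise. The set $\{\lambda'\}$ dominates $\Lambda$ surely, so it is a $\delta$-feasible frontier. By Theorem 7.1, $N$ passes it under every non-idling rule, and the targets are met only when $\Lambda=\lambda'$. ∎
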